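# Continuum armed bandits of few randomly chosen variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits on $[0,1]^d$ whose reward is a noisy value of $g(x_{i_1},\dots,x_{i_k})$. Here $g$ is a single unknown $\alpha$-Hölder function, and the hidden tuple $(i_1,\dots,i_k)$ is redrawn independently in each round. Tyagi and Gärtner obtained regret $\tilde O(n^{\frac{\alpha+k}{2\alpha+k}})$, with at most logarithmic dependence on $d$, in two cases: when the tuple is constant, and when $k=1$. We show that these results have no common extension to any $k\ge2$, even if the distribution of the tuple is known. Firstly, for symmetric $g$ the minimax regret is $\min\{n^{\frac{\alpha+k}{2\alpha+k}}d^{\frac{\alpha}{2\alpha+k}},\,n^{\frac{2\alpha+k}{3\alpha+k}}\}$, up to a power of $\log n$. Secondly, for general $g$ the best regret bound independent of $d$ is exactly $\Theta(n^{\frac{2\alpha+2k-1}{3\alpha+2k-1}})$. The effective dimension $2k-1$ comes from the Bohnenblust–Hille inequality, which is used in both the algorithm and the lower bound.

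## 1. Introduction

In a continuum armed bandit problem, a player picks a point of $[0,1]^d$ in each of $n$ rounds and sees only the reward of that point. Her regret is the expected amount by which she falls short of the best fixed point. Under a Hölder condition alone, the exponent of $n$ in the regret tends to one as $d$ grows. Tyagi and Gärtner [1] avoid this by letting the reward depend on $k$ unknown *active* coordinates through a function of $k$ variables, which we call the *link*.

They prove two results in the stochastic setting.

1. If the active tuple is fixed, the regret is $\tilde O(n^{\frac{\alpha+k}{2\alpha+k}})$ times a fractional power of $\log d$ [1, Theorem 1].
2. If $k=1$, the active coordinate may be redrawn in every round, independently of the link. The same rate then holds with no dependence on $d$ [1, Lemma 1].

It is natural to expect a theorem containing both, with a random tuple and any $k$. The bounds of [1] for changing tuples do not provide one, since they are trivial when the tuple changes in a constant fraction of the rounds.

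One obstruction is simple. For $k\ge 2$ the best point depends on the distribution of the tuple, which may take too long to learn (Remark 1). We remove this obstruction by giving the distribution to the player. The only unknown is then one function of $k$ variables, just as for a fixed and known tuple. We show that the problem is nevertheless polynomially harder, and we determine by how much.

### Related Work

The one-dimensional problem is due to Agrawal [2], and Kleinberg [3] found its optimal exponent. The Lipschitz lower bound in several dimensions can be found in [4]. The lower bound in [1, Lemma 3] concerns players confined to the diagonal of the cube and lets the link depend on the active coordinate. Our bounds apply to all players and keep the link independent of the tuple.

Our mean reward is a weighted sum of copies of one function over the edges of a known hypergraph. Sums of different unknown components arise in additive bandits [5] and in bandits with network interference [6]. Graphical bilinear bandits [7] share one function across the edges, but that function is parametric and every edge's reward is observed. After discretization our problem is a linear bandit, so the general upper bounds of [8, 9] apply. Lower bounds for linear bandits use freely chosen action sets and do not transfer to it.

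Several ingredients of our proofs are borrowed. The symmetric lower bound embeds a multi-task bandit with summed feedback, for which lower bounds appear in [10, 11]. The general lower bound uses random sign tensors of Kahane–Salem–Zygmund type [12]. It also uses a product construction in the spirit of the long code [13], analysed by the Fourier calculation familiar from parity tests [14]. Our algorithm uses a barycentric spanner [15]. The use of the Bohnenblust–Hille inequality [16] to remove dependence on dimension in learning goes back to Eskenazis and Ivanisvili [17].

### Our Contributions

Firstly, we find the minimax regret for symmetric links, up to a power of $\log n$, for all $n$ and all $d\ge 2k+8$. The same rate holds for general links when $d\le n^{\alpha/(3\alpha+k)}$. In that range, making the tuple random turns the factor $(\log d)^{\alpha/(2\alpha+k)}$ of [1] into $d^{\alpha/(2\alpha+k)}$.

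Secondly, we find the best dimension-free regret for general links, up to a constant factor. For $k\ge2$ there are thus three different optimal exponents of $n$.

| Setting | Exponent | $k=2,\ \alpha=1$ |
|---|---|---|
| Fixed tuple [1] | $\frac{\alpha+k}{2\alpha+k}$ | $3/4$ |
| Random tuple, symmetric link, arbitrary $d$ | $\frac{2\alpha+k}{3\alpha+k}$ | $4/5$ |
| Random tuple, general link, arbitrary $d$ | $\frac{2\alpha+2k-1}{3\alpha+2k-1}$ | $5/6$ |

Both new exponents are attained by exploring non-adaptively and then committing to one point.

### Organization of the paper

Section 2 gives the model and the theorems. Section 3 builds the penalty shared by both lower bounds. Section 4 treats symmetric links and Section 5 general links. Section 6 lists what remains open.

## 2. Problem Setup and Notation

Fix $k\ge2$ and $\alpha\in(0,1]$. The letters $c,C$ denote positive constants that depend only on $k$ and $\alpha$ and may change between occurrences. We write $[m]=\{1,\dots,m\}$. The set of ordered $k$-tuples of distinct elements of $[d]$ is $\mathcal T^d_k$, and $x_I=(x_{i_1},\dots,x_{i_k})$ for $I=(i_1,\dots,i_k)$.

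**Assumption 1.** The tuples $I_t$ are i.i.d. with law $w$ on $\mathcal T_k^d$. The functions $g_t:[0,1]^k\to[0,1]$ are i.i.d. and independent of the tuples. Their mean $\bar g$, the link, satisfies
$$|\bar g(u)-\bar g(u')|\le\|u-u'\|_2^\alpha .$$
On playing $x_t\in[0,1]^d$, the player observes only the reward $g_t((x_t)_{I_t})$.

This is the model of [1, Section 3.1] with $k$ active coordinates, bounded rewards and Hölder constant one. The mean reward and the regret are
$$f(x)=\mathbb E_{I\sim w}\,\bar g(x_I),\qquad R(n)=n\max_x f(x)-\mathbb E\sum_{t=1}^n f(x_t).$$

**Definition 1.** The minimax regret is
$$R^*(n,d)=\sup_w\ \inf_{\text{algorithms}}\ \sup_{\text{laws of }g_t}R(n).$$
Algorithms may be randomized and may depend on $w,n,k,\alpha$. We define $R^*_{\rm sym}(n,d)$ in the same way, with $\bar g$ required to be invariant under permutations of its arguments.

**Main results.** Our first theorem describes the dependence on $d$.

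**Theorem 1.** *Let $n\ge2$ and $d\ge2k+8$, and put*
$$\rho(n,d)=\min\Big\{n^{\frac{\alpha+k}{2\alpha+k}}d^{\frac{\alpha}{2\alpha+k}},\ n^{\frac{2\alpha+k}{3\alpha+k}}\Big\}.$$
*Then*
$$c\,\rho(n,d)\le R^*_{\rm sym}(n,d)\le C\rho(n,d)(\log n)^{\frac{\alpha}{2\alpha+k}}.$$
*The lower bound also holds for $R^*(n,d)$, and so does the upper bound if $d\le n^{\alpha/(3\alpha+k)}$.*

In particular, a bound of the form $n^\beta d^{o(1)}$ requires $\beta\ge\frac{2\alpha+k}{3\alpha+k}$. Our second theorem shows that the order of the arguments of the link raises the dimension-free exponent further.

**Theorem 2.** *For every $n\ge1$,*
$$c\,n^{\frac{2\alpha+2k-1}{3\alpha+2k-1}}\le\sup_{d\ge k}R^*(n,d)\le C\,n^{\frac{2\alpha+2k-1}{3\alpha+2k-1}}.$$

**Remark 1.** If $w$ is unknown, there is no sublinear dimension-free bound. Take Bernoulli rewards with $\bar g(u)=\frac12+\frac14(u_1-u_2)$. Let $(i_1,i_2)$ be uniform over $m$ disjoint pairs, each with a hidden orientation. Reversing one pair changes $f$ by at most $1/(2m)$, so Assouad's lemma gives regret $\Omega(n)$ once $m\ge C\sqrt n$. Our lower bounds also hold when $w$ is unknown.

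**Tools.** Throughout, $p=\frac{2k}{k+1}$, and $p'=\frac{2k}{k-1}>2$ is the conjugate exponent. The Bohnenblust–Hille inequality [16] says that for $1\le j\le k$, every $M$ and every array $b\in\mathbb R^{[M]^j}$,
$$\|b\|_p\le\|b\|_{\frac{2j}{j+1}}\le C\max_{s_1,\dots,s_j\in[-1,1]^M}\Big|\sum_v b(v)\prod_{l=1}^j s_l(v_l)\Big|. \tag{2.1}$$

Suppose two environments have Bernoulli rewards with means $f,f'\in[\frac14,\frac34]$. Let $P,P'$ be the laws of the history of plays and rewards under one algorithm. The chain rule for relative entropy gives
$$\mathsf H^2(P,P'):=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le{\rm KL}(P\|P')\le6\,\mathbb E_P\sum_{t=1}^n\big(f(x_t)-f'(x_t)\big)^2. \tag{2.2}$$

The *$m$-cells* of $[0,1]$ are the intervals $[\frac{j-1}m,\frac jm)$ for $j\in[m]$, with the last one closed. We write $\mathcal X_M=\{0,\frac1M,\dots,1\}^d$. Restricting play to $\mathcal X_M$ loses at most $CM^{-\alpha}$ per round.

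## 3. Constructing the hard instances

A player learns quickly by giving many coordinates the same value, since many tuples then evaluate the link at the same point. We build a known part of the link that charges for this. Up to the resolution of the construction, the charge is at least proportional to the collision probability of the values played.

### Coordinates and labels

Fix an integer $T\ge1$. Consider the tent map $\Lambda_1(y)=2\min(y,1-y)$ and the reflection $\Lambda_2(y)=1-y$. Their discrete versions are the following permutations of $[T]$:
$$\pi_1(j)=\begin{cases}2j,&2j\le T,\\2(T-j)+1,&2j>T,\end{cases}\qquad\pi_2(j)=T+1-j.$$
If $y$ lies in $T$-cell $j$ and $y'$ lies in $T$-cell $\pi_i(j)$, then
$$|y'-\Lambda_i(y)|\le3/T. \tag{3.1}$$

Let $V$ be a finite set with two permutations $\sigma_1,\sigma_2$. An *address map* is a map $J:V\to[T]$ with $J\circ\sigma_i=\pi_i\circ J$ for $i=1,2$.

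Put $q=k+4$. There are $q(|V|+1)$ coordinates. They consist of $q$ single coordinates called *anchors*, and $q$ copies of $V$ called *classes*:
$$V_1,\dots,V_k,\ U_0,U_1,U_2,U_3.$$
Some of the classes $V_l$ are declared *tied*.

Each anchor and each class has its own *colour*. A *label* is one of these $2q$ colours together with a *position* in $[0,1]$. A *labelling* $x$ assigns a label to every coordinate. Let ${\rm err}(x)$ be the number of wrongly coloured anchors plus the sum, over the classes, of the fraction of wrongly coloured coordinates.

### The measure on tuples

Let $K$ be a large constant, fixed in Lemma 1. We define a measure $\omega$ on tuples as a sum of four parts. In the first three parts, the mass of a set of $k$ coordinates is divided equally among its $k!$ orderings.

1. *Anchor tuples.* List the $k$-sets of anchors as $A_1,\dots,A_m$. Give $A_i$ mass $K(m+1-i)$.
2. *Class tuples.* Choose distinct $(k-1)$-sets of anchors $A_Q$, one for each class $Q$. Spread mass $K$ uniformly over the sets $A_Q\cup\{a\}$ with $a\in Q$.
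3. *Test tuples.* A test is a quadruple $(Q,Q',\sigma,\Lambda)$. It has mass one, spread uniformly over $a\in V$. The set indexed by $a$ consists of the copy of $a$ in $Q$, the copy of $\sigma a$ in $Q'$, and the first $k-2$ anchors. The tests are
$$(U_1,U_2,\sigma_1,\Lambda_1),\qquad(U_1,U_3,\sigma_2,\Lambda_2),\qquad(U_0,Q',{\rm id},{\rm id}),$$
where $Q'$ runs over $U_1,U_2,U_3$ and the tied classes.
4. *Main tuples.* These follow a probability distribution specified later. Each contains one coordinate from each of $V_1,\dots,V_k$, and that coordinate is uniform in its class.

The total mass $|\omega|$ is a constant. The law of the active tuple will be $w=\omega/|\omega|$.

### The penalty

The *cost* $\kappa$ of $k$ labels does not depend on their order. It equals

- $i/m^3$, if the colours are those of $A_i$;
- $0$, if the colours are those of $A_Q$ and $Q$ for some class $Q$;
- $1+(|y'-\Lambda(y)|-3/T)_+$, if the colours are those of $Q$, $Q'$ and the first $k-2$ anchors for some test $(Q,Q',\sigma,\Lambda)$, where $y,y'$ are the positions carrying the colours of $Q,Q'$;
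- $1$, in all other cases.

No two tests use the same pair of classes, so this is well defined. Put $s=\sum_{i=1}^m i(m+1-i)$, and note that $s+1\le m^3$. The *penalty* of a labelling is
$$\Pi(x)=\int\kappa(x_I)\,d\omega(I)-\Big(\frac{Ks}{m^3}+\#\{\text{tests}\}+1\Big).$$

**Lemma 1.** *If $K$ is a large enough constant, the following hold for every labelling $x$.*

(a) *Suppose ${\rm err}(x)=0$. Suppose also that, for some address map $J$, every copy of every $a\in V$ in $U_0,\dots,U_3$ and in the tied classes has its position in $T$-cell $J(a)$. Then $\Pi(x)=0$.*

(b) $\Pi(x)\ge{\rm err}(x)\ge0$.

(c) *If $\nu_j$ is the fraction of a tied class with position in $T$-cell $j$, then $\sum_j\nu_j^2\le C(\Pi(x)+1/T)$.*

*Proof.* Part (a) follows from (3.1) and the definitions.

For each test, average $(|y'-\Lambda(y)|-3/T)_+$ over its tuples. Here $y,y'$ are the positions of the coordinates in $Q,Q'$, whatever their colours. Let ${\rm viol}(x)$ be the sum of these averages. We claim that
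$$\Pi(x)\ge{\rm err}(x)+{\rm viol}(x), \tag{3.2}$$
which implies (b). In the proof of (3.2), $C$ does not depend on $K$.

Suppose first that some anchor is wrongly coloured. There are three cases.

- The anchors carry a nontrivial permutation of their own colours. Since $k<q$, this permutes $A_1,\dots,A_m$ nontrivially. By the strict rearrangement inequality and integrality, the anchor tuples contribute at least $K(s+1)/m^3$.
- Two anchors share a colour. Any $A_i$ containing both has cost $1$.
- The colours are distinct, and some anchor has the colour of a class $Q$. The sets $A_i$ containing this anchor have distinct colour sets. At most one has the colours of $A_Q$ and $Q$, and the others cost at least $1$.

In every case the anchor tuples contribute at least $K(s+1)/m^3$. Costs are nonnegative, so $\Pi(x)\ge K/m^3-C$. The right side of (3.2) is at most $C$, so (3.2) holds for large $K$.

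Now suppose all anchors are correctly coloured. A class tuple with a wrongly coloured coordinate costs at least $1/m^3$, because the sets $A_Q$ are distinct. The test and main tuples that contain a wrongly coloured coordinate have total mass at most $C\,{\rm err}(x)$. Hence
$$\Pi(x)\ge(K/m^3-C)\,{\rm err}(x)+{\rm viol}(x),$$
and (3.2) again holds for large $K$.

For (c), let $\mu_Q$ be the empirical law of the positions in class $Q$. Let $W$ be the 1-Wasserstein distance, let ${\rm Leb}$ be the uniform law on $[0,1]$, and put $\delta=\Pi(x)+3/T$. Since $\sigma$ is a permutation, each test provides a coupling. By (3.2) this gives $W(\Lambda\mu_Q,\mu_{Q'})\le\delta$, where $\Lambda\mu_Q$ is the image measure. For $\mu=\mu_{U_1}$, the triangle inequality yields
$$W(\Lambda_1\mu,\mu)\le3\delta,\qquad W(\Lambda_2\mu,\mu)\le3\delta.$$

Put $D(y)=\mu([0,y])-y$. Almost everywhere, the corresponding functions for $\Lambda_1\mu$ and $\Lambda_2\mu$ are $D(y/2)-D(1-y/2)$ and $-D(1-y)$. Recall that $W$ is the $L^1$ distance between distribution functions. Using $|a|+|b|\le|a-b|+|a+b|$, we get
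$$\begin{aligned}2W(\mu,{\rm Leb})&=2\int_0^{1/2}\big(|D(y)|+|D(1-y)|\big)\,dy\\&\le2\int_0^{1/2}|D(y)-D(1-y)|\,dy+2\int_0^{1/2}|D(y)+D(1-y)|\,dy\\&=W(\Lambda_1\mu,{\rm Leb})+W(\Lambda_2\mu,\mu)\ \le\ W(\mu,{\rm Leb})+6\delta.\end{aligned}$$
Thus $W(\mu,{\rm Leb})\le6\delta$, and $W(\mu_Q,{\rm Leb})\le8\delta$ for every tied class $Q$.

Move the mass of $\mu_Q$ to the midpoints of the $T$-cells, at cost at most $1/(2T)$. Transporting an atom of mass $\nu_j$ to a measure of density at most one costs at least $\nu_j^2/4$. Therefore $\frac14\sum_j\nu_j^2\le8\delta+1/(2T)$. ∎

### From labellings to strategies

Let $M\ge1$ be an integer and $\varepsilon=M^{-\alpha}$. A *signal* is a function $H$ of $k$ ordered labels such that $|H|\le1$ and, for fixed colours, $H$ is $2\pi M$-Lipschitz in each position. We write $h(x)=\int H(x_I)\,d\omega(I)$.

**Lemma 2.** *Labels can be identified with points of $[0,1]$ so that each signal $H$ gives an environment satisfying Assumption 1, with $w=\omega/|\omega|$ and the following properties.*

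(a) *Rewards are Bernoulli with means in $[\frac14,\frac34]$. On labellings, $f(x)=c_1+c_0(\varepsilon h(x)-\Pi(x))$, where $c_0>0$ and $c_1$ are constants.*

(b) *If $H$ is symmetric, so is $\bar g$.*

(c) *Every algorithm can be converted into one that plays only labellings and has the same regret in each of these environments.*

*Proof.* Divide $[0,1]$ into $4q-1$ equal intervals. Identify the $2q$ odd-numbered closed intervals with the colours, using the rescaled location in the interval as the position. Round a point in any other interval randomly to one of its two endpoints, preserving the mean. Let $\tilde u$ be the result of rounding the entries of $u$ independently, and set
$$\bar g(u)=\tfrac12+c_2\,\mathbb E\big[\varepsilon H(\tilde u)-\kappa(\tilde u)\big].$$

We have $\varepsilon\min(2,2\pi Mz)\le2\pi z^\alpha$ for $z\ge0$. Also, $\kappa$ takes values in $[0,2]$ and is 2-Lipschitz in each position. So in each variable, $\bar g$ is continuous, is $\alpha$-Hölder with constant $Cc_2$ on the colour intervals, and is affine on the others. For a small constant $c_2>0$, the link $\bar g$ therefore satisfies Assumption 1 and has values in $[\frac14,\frac34]$.

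Take $g_t(u)=\mathbf 1\{\xi_t\le\bar g(u)\}$ with $\xi_t$ i.i.d. uniform on $[0,1]$. This gives (a), with $c_0=c_2/|\omega|$, and (b).

The entries of a tuple are distinct, so $f(x)=\mathbb Ef(\tilde x)$. Rounding each strategy before playing it therefore leaves the law of the Bernoulli reward unchanged. This proves (c). ∎

In both lower bounds we assume that the algorithm plays labellings. We let $X$ be the labelling played in a round chosen uniformly and independently from $[n]$. If $\Pi(x^\circ)=0$, then
$$R(n)\ge c_0n\,\mathbb E\big[\Pi(X)+\varepsilon\big(h(x^\circ)-h(X)\big)\big]. \tag{3.3}$$
Such an $x^\circ$ exists whenever there is an address map. Since $|h|\le C$, it then follows that
$$R(n)\le c_0n\varepsilon\quad\Longrightarrow\quad\mathbb E\,\Pi(X)\le C\varepsilon. \tag{3.4}$$

Our signals are built from the functions
$$\psi_j(y)=\sin(2\pi My)\,\mathbf 1\{y\text{ lies in }M\text{-cell }j\},\qquad j\in[M].$$
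These are $2\pi M$-Lipschitz, and at most one of them is nonzero at any point.

## 4. Analysis for symmetric links

Lemmas 3 and 4 below prove Theorem 1, since $R^*_{\rm sym}\le R^*$ and the first term of $\rho$ is the smaller one when $d\le n^{\alpha/(3\alpha+k)}$.

### 4.1. Upper bound on regret

**Lemma 3.** *For $n\ge2$,*
$$R^*(n,d)\le Cn^{\frac{\alpha+k}{2\alpha+k}}(d\log n)^{\frac{\alpha}{2\alpha+k}},\qquad R^*_{\rm sym}(n,d)\le Cn^{\frac{2\alpha+k}{3\alpha+k}}(\log n)^{\frac{\alpha}{3\alpha+k}}.$$

*Proof.* For $x\in\mathcal X_M$, the value $f(x)$ is the inner product of the known law of $x_I$ with the vector of grid values of $\bar g$. This is a linear bandit with $(M+1)^d$ arms in dimension $(M+1)^k$. For $N$ arms in dimension $D$ and rewards in $[0,1]$, phased elimination has regret $O(\sqrt{Dn\log(nN)})$ [9, Proposition 5.1]. The total regret is thus at most
$$CnM^{-\alpha}+C\sqrt{nM^kd\log(n(M+1))}.$$
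If $d\log n\le n$, take $M=\lceil(n/(d\log n))^{1/(2\alpha+k)}\rceil$. Otherwise the first claim is trivial.

Now let $\bar g$ be symmetric and fix $u\in[0,1]^k$. For nonempty $S\subseteq[k]$, let $Y^S\in[0,1]^d$ have i.i.d. coordinates, each equal to $u_l$ for a uniform $l\in S$. Inclusion–exclusion over the maps $[k]\to[k]$ gives
$$k!\,\bar g(u)=\sum_{S\ne\emptyset}(-1)^{k-|S|}|S|^k\,\mathbb Ef(Y^S).$$
So $2^k-1$ rounds yield an unbiased estimate of $\bar g(u)$ bounded by $C$.

Average $\lceil M^{2\alpha}\log(2M)\rceil$ such estimates at each grid point $u$. By Hoeffding's inequality, the expected maximal error is at most $CM^{-\alpha}$. Then commit to the maximizer over $\mathcal X_M$ of the resulting estimate of $f$. The regret is at most $CM^{k+2\alpha}\log(2M)+CnM^{-\alpha}$. Take $M=\lceil(n/\log n)^{1/(3\alpha+k)}\rceil$. ∎

### 4.2. Lower bound on regret

We hide up to $T$ bumps in the link, one in each of $T$ slabs. The penalty makes the player search many slabs at once, so a bump typically contributes only about $\varepsilon/T$ to the mean reward.

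**Lemma 4.** *If $d\ge2k+8$, then $R^*_{\rm sym}(n,d)\ge c\rho(n,d)$.*

*Proof.* Let $L\ge1$ be a large constant. The constants $C$ below do not depend on $L$. Put
$$T=\min\big\{\lfloor d/q\rfloor-1,\ \lfloor n^{\alpha/(3\alpha+k)}\rfloor\big\},\qquad M_0=(Ln/T)^{1/(2\alpha+k)}.$$
Then $M_0\ge T^{1/\alpha}\ge T\ge1$. Let $M$ be the least multiple of $T$ with $M\ge M_0$. We have $M\le2M_0$ and $\varepsilon\le1/T$. For fixed $L$, the quantity $n\varepsilon$ is of order $\rho(n,d)$.

*The instances.* Use Section 3 with $V=[T]$ and $\sigma_i=\pi_i$, so that the identity is an address map. Only $V_1$ is tied. A main tuple consists of the copies in $V_1,\dots,V_k$ of a uniform $j\in[T]$. This uses $q(T+1)\le d$ coordinates, and the remaining ones are never active.

For $v\in[M]^k$, define a symmetric function $\Psi_v$ of $k$ labels as follows. If the colours are those of $V_1,\dots,V_k$ in some order, its value is $\prod_l|\psi_{v_l}(y_l)|$, where $y_l$ is the position carrying the colour of $V_l$. Otherwise its value is zero.

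Let $\mathcal B_j$ be the set of $v$ such that $M$-cell $v_1$ lies in $T$-cell $j$. Its size is $B=M^k/T\ge M$. Choose $\theta_1,\dots,\theta_T$ independently. With probability $\frac12$ let $\theta_j=\varnothing$, and otherwise let $\theta_j$ be uniform in $\mathcal B_j$. The signal is $H=\sum_j\Psi_{\theta_j}$, where $\Psi_\varnothing=0$.

Put
$$b_x(v)=\int\Psi_v(x_I)\,d\omega(I),\qquad S_j(x)=\sum_{v\in\mathcal B_j}b_x(v).$$
Then $h(x)=\sum_jb_x(\theta_j)$ and $\sum_jS_j(x)\le C$.

A correctly coloured tuple contributes to $S_j(x)$ only if it is a main tuple whose $V_1$-coordinate has position in $T$-cell $j$. Such tuples have mass at most $\nu_j$, in the notation of Lemma 1(c). The wrongly coloured tuples contribute at most $C\,{\rm err}(x)$ to $\sum_jS_j(x)$. Since ${\rm err}(x)\le C$, Lemma 1 gives
$$\sum_jS_j(x)^2\le C(\Pi(x)+1/T). \tag{4.1}$$

*Consequences of small regret.* Suppose an algorithm has regret at most $c_0n\varepsilon/4$ for every $\theta$. Let $\beta_j=\mathbb ES_j(X)^2$, where the expectation includes $\theta$. By (3.4), (4.1) and $\varepsilon\le1/T$,
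$$\sum_j\beta_j\le C/T. \tag{4.2}$$

By Lemma 1(a), some labelling of penalty zero puts the $j$th main tuple at a peak of $\Psi_{\theta_j}$ for every $j$ with $\theta_j\ne\varnothing$. Its value of $h$ has mean $\frac12$ over $\theta$. Hence (3.3) gives
$$\sum_j\mathbb E\,b_X(\theta_j)\ge\tfrac14. \tag{4.3}$$

*Change of measure.* Let $P_j$ be the joint law of $\theta$, the history and $X$, given $\theta_j\ne\varnothing$. Define $P_j^0$ with the same law of $\theta$, but generate the rewards with the $j$th bump removed. Put $Y_j=b_X(\theta_j)\le S_j(X)$.

Under each of $P_j$ and $P_j^0$, the law of $X$ is its original law conditioned on an event of probability $\frac12$. So the second moments of $S_j(X)$ and $Y_j$ are at most $2\beta_j$ under both. Under $P^0_j$, the index $\theta_j$ is uniform in $\mathcal B_j$ and independent of $X$. With (2.2), this gives
$$\mathbb E_{P_j^0}Y_j\le\frac{2\,\mathbb ES_j(X)}B,\qquad\mathsf H^2(P_j^0,P_j)\le Cn\varepsilon^2\,\mathbb E_{P_j^0}Y_j^2\le\frac{Cn\varepsilon^2\beta_j}B.$$
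By the Cauchy–Schwarz inequality,
$$\mathbb E_{P_j}Y_j-\mathbb E_{P_j^0}Y_j\le\mathsf H(P_j^0,P_j)\sqrt{2\mathbb E_{P_j}Y_j^2+2\mathbb E_{P_j^0}Y_j^2}\le C\beta_j\sqrt{n\varepsilon^2/B}.$$
Summing over $j$ and using (4.2) and (4.3), we obtain
$$\frac14\le\sum_j\mathbb E_{P_j}Y_j\le\frac CB+C\sqrt{\frac n{TM^{2\alpha+k}}}\le CL^{-1/(2\alpha+k)}+CL^{-1/2}.$$
This is false for large $L$. So some $\theta$ forces regret greater than $c_0n\varepsilon/4$. ∎

## 5. Analysis for the general case

Without symmetry, the estimator of Lemma 3 recovers only the symmetrization of $\bar g$. The rest of $\bar g$ may affect every reward very weakly and still determine the best strategy. Lemmas 6 and 9 below prove Theorem 2.

### 5.1. Upper bound on regret

We replace the grid values of $\bar g$ by parameters adapted to $w$. Each of these can be measured with bounded noise.

**Lemma 5.** *Given $w$ and $M$, there are*

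- *an index set $\mathcal A$ with $|\mathcal A|\le CM^k$;*
- *vectors $b(x)\in\mathbb R^{\mathcal A}$ with $\|b(x)\|_p\le C$, for $x\in\mathcal X_M$;*
- *for each index in $\mathcal A$, a randomized experiment that takes at most $C$ rounds and outputs a number in $[-C,C]$.*

*None of these depends on the environment. If $\theta\in\mathbb R^{\mathcal A}$ is the vector of expected outputs, then $f(x)=f(0)+\langle\theta,b(x)\rangle$ for all $x\in\mathcal X_M$.*

*Proof.* For $j\in[k]$ and an injection $\iota:[j]\to[k]$, define a $j$-linear form on $\mathbb R^d$ by
$$F_\iota(z^1,\dots,z^j)=\mathbb E_{I\sim w}\prod_{l=1}^jz^l_{i_{\iota(l)}}.$$
For each $j$, these forms span a known space $E_j$ of dimension at most $k!$.

For $v\in[M]^j$, consider the signed product measure with factor $\delta_{v_l/M}-\delta_0$ in argument $\iota(l)$ and factor $\delta_0$ in all other arguments. Let $\Delta_\iota(v)$ be the integral of $\bar g$ against it, and put
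$$G_v=\sum_\iota\Delta_\iota(v)F_\iota\in E_j.$$
The value $G_v(z^1,\dots,z^j)$ is unchanged when the pairs $(v_l,z^l)$ are permuted.

Take any $v_1,\dots,v_m\in[M]$ and nonnegative vectors $z^1,\dots,z^m$ with $\sum_lz_i^l\le1$ for all $i$. Let $Y$ have independent coordinates, with $Y_i$ distributed as $\delta_0+\sum_lz_i^l(\delta_{v_l/M}-\delta_0)$. The entries of a tuple are distinct, so expanding the product measure gives
$$\mathbb Ef(Y)=f(0)+\sum_{j=1}^k\frac1{j!}\sum_{l_1,\dots,l_j\in[m]}G_{(v_{l_1},\dots,v_{l_j})}(z^{l_1},\dots,z^{l_j}). \tag{5.1}$$

*The experiments.* Fix $v\in[M]^j$ and $\zeta=(z^1,\dots,z^j)\in([0,1]^d)^j$. Apply (5.1) with $m=j$ to the vectors $t_lz^l$, where $t_l\in[0,1/k]$. The result is a polynomial in $t$ of degree at most $k$, whose coefficient of $t_1\cdots t_j$ is $G_v(\zeta)$.

By interpolation, this coefficient is a fixed linear combination of the values of the polynomial on $\{0,1/k^2,\dots,k/k^2\}^j$. Playing one sample of $Y$ for each of these points gives an unbiased estimate of $G_v(\zeta)$ bounded by $C$.

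*The representation.* Let $r=\dim E_j$ and fix a basis of $E_j$. Choose $\zeta_{j,1},\dots,\zeta_{j,r}\in([0,1]^d)^j$ to maximize the absolute determinant of the matrix of basis values at these points. The maximum is positive, because a multilinear form vanishing on $([0,1]^d)^j$ is zero. By Cramer's rule, there are $B_{j,1},\dots,B_{j,r}\in E_j$, bounded by one on $([0,1]^d)^j$, such that
$$G=\sum_aG(\zeta_{j,a})B_{j,a}\qquad\text{for all }G\in E_j.$$

For $x\in\mathcal X_M$ and $l\in[M]$, let $z^l$ be the indicator vector of $\{i:x_i=l/M\}$. Apply (5.1) with $m=M$ and $v_l=l$. This gives $f(x)=f(0)+\langle\theta,b(x)\rangle$, where
$$\theta_{j,a,v}=G_v(\zeta_{j,a}),\qquad b(x)_{j,a,v}=\frac1{j!}B_{j,a}(z^{v_1},\dots,z^{v_j}).$$

The vectors $z^l$ have disjoint supports, so $\sum_ls(l)z^l\in[-1,1]^d$ for every $s\in[-1,1]^M$. Splitting into positive and negative parts shows that $|B_{j,a}|\le2^j$ on $([-1,1]^d)^j$. By (2.1), each array $b(x)_{j,a,\cdot}$ has $\ell_p$ norm at most $C$. There are at most $k\cdot k!$ such arrays. ∎

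> **Algorithm 1.**
> 1. Set $M=\lceil n^{1/(3\alpha+2k-1)}\rceil$ and $N=\lceil M^{2\alpha+k-1}\rceil$.
> 2. Run each experiment of Lemma 5 $N$ times, stopping if round $n$ is reached. Let $\hat\theta$ be the vector of average outputs.
> 3. In all remaining rounds, play a maximizer of $\langle\hat\theta,b(x)\rangle$ over $\mathcal X_M$.

**Lemma 6.** *For every $d$ and $w$, Algorithm 1 has regret at most $Cn^{\frac{2\alpha+2k-1}{3\alpha+2k-1}}$.*

*Proof.* Step 2 takes at most $CM^kN$ rounds. If it is completed, Hoeffding's inequality bounds the $p'$th moment of each entry of $\hat\theta-\theta$ by $CN^{-p'/2}$. Hence
$$\mathbb E\|\hat\theta-\theta\|_{p'}\le CM^{k/p'}N^{-1/2}=CM^{(k-1)/2}N^{-1/2}\le CM^{-\alpha}.$$
By Hölder's inequality, the point played in step 3 is within $C\|\hat\theta-\theta\|_{p'}$ of the optimum over $\mathcal X_M$. The regret is therefore at most $CM^{2\alpha+2k-1}+CnM^{-\alpha}$. ∎

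### 5.2. Lower bound on regret

The signal will now encode $M^k$ hidden signs. We need one distribution of tuples with two properties. For most sign patterns, some strategy should collect the full signal. Yet every strategy should reveal very little about the signs.

**Constructing the main tuples.** Set $T=M$. Below, $\|\phi\|$ is the $L^2$ norm of a function on a finite set under the uniform probability measure. Put $\lambda=C_1M^{(1-k)/2}$. Let $\mathcal Z$ be the set of arrays $Z\in\{\pm1\}^{[M]^k}$ such that
$$\Big|M^{-k}\sum_vZ(v)\prod_l\phi_l(v_l)\Big|\le\lambda\prod_l\|\phi_l\|\qquad\text{for all }\phi_1,\dots,\phi_k:[M]\to\mathbb R. \tag{5.2}$$

For a large constant $C_1$, the set $\mathcal Z$ contains at least $7/8$ of all sign arrays. Indeed, (5.2) says that the multilinear form with coefficients $Z$ is at most $C_1\sqrt M$ on Euclidean unit vectors. Its maximum is at most twice its maximum over a $\frac1{2k}$-net of the sphere in each argument, and such a net needs at most $(1+4k)^M$ points. For random $Z$, the absolute value at fixed unit vectors exceeds $z$ with probability at most $2e^{-z^2/2}$. A union bound proves the assertion.

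Let
$$V=([M]\times\{\pm1\})^{\mathcal Z},$$
and write its elements as $a=(u^Z,s^Z)_{Z\in\mathcal Z}$. Let $\sigma_i$ apply $\pi_i$ to every $u^Z$. Each map $a\mapsto u^Z$ is then an address map. The tied classes are $V_1$ and $V_2$.

A main tuple is drawn as follows.

1. Draw a uniform sign $\tau$, and independent uniform $u_l^Z\in[M]$ for all $l\in[k]$ and $Z\in\mathcal Z$.
2. Independently for each $Z$, draw signs $s_1^Z,\dots,s_k^Z$ uniformly subject to
$$s_1^Z\cdots s_k^Z=\tau\,Z(u_1^Z,\dots,u_k^Z). \tag{5.3}$$
3. Let $a_l=(u_l^Z,s_l^Z)_Z\in V_l$. Output $(a_1,a_2,a_3,\dots,a_k)$ if $\tau=1$, and $(a_2,a_1,a_3,\dots,a_k)$ if $\tau=-1$.

Since $k\ge2$, each $a_l$ is uniform in its class, as Section 3 requires. The next lemma shows that (5.2) survives the product over all of $\mathcal Z$.

**Lemma 7.** *For all $\phi_1,\dots,\phi_k:V\to\mathbb R$,*
$$\Big|\mathbb E\Big[\tau\prod_l\phi_l(a_l)\Big]\Big|\le\lambda\prod_l\|\phi_l\|.$$

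*Proof.* Expand in the signs: $\phi_l(u,s)=\sum_{\chi\subseteq\mathcal Z}\hat\phi_{l,\chi}(u)\prod_{Z\in\chi}s^Z$. Under (5.3), the product of any nonempty proper subset of $s_1^Z,\dots,s_k^Z$ has mean zero. So only the terms in which all $k$ functions use the same $\chi$ survive. Averaging over $\tau$ removes those with $|\chi|$ even. Hence
$$\mathbb E\Big[\tau\prod_l\phi_l(a_l)\Big]=\sum_{|\chi|\text{ odd}}\mathbb E\Big[\prod_{Z\in\chi}Z(u_1^Z,\dots,u_k^Z)\prod_l\hat\phi_{l,\chi}(u_l)\Big].$$

Fix such a $\chi$ and some $Z_0\in\chi$. Condition on all $u_l^Z$ with $Z\ne Z_0$, and apply (5.2) to $Z_0$. The conditional expectation is at most $\lambda$ times the product of the conditional $L^2$ norms of the $\hat\phi_{l,\chi}$, in absolute value. These conditional norms are independent, because $u_1,\dots,u_k$ are. By Jensen's inequality, the term indexed by $\chi$ is at most $\lambda\prod_l\|\hat\phi_{l,\chi}\|$ in absolute value.

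For $l\ge3$, use $\|\hat\phi_{l,\chi}\|\le\|\phi_l\|$. Then sum over $\chi$, applying the Cauchy–Schwarz inequality and Parseval's identity to the factors $l=1,2$. ∎

**The signals.** For $v\in[M]^k$, define a function $\Phi_v$ of $k$ ordered labels with positions $y_1,\dots,y_k$. Its value is $\prod_l\psi_{v_l}(y_l)$ if the colours are those of $V_1,\dots,V_k$ in this order, and zero otherwise. Let $\Phi'_v$ be $\Phi_v$ with its first two arguments exchanged. For every sign array $Z$, whether or not it lies in $\mathcal Z$, put
$$H_Z=\sum_vZ(v)(\Phi_v-\Phi_v').$$
At any point at most one of the functions $\Phi_v,\Phi'_v$ is nonzero, so $H_Z$ is a signal.

The function $H_Z$ changes sign when its first two arguments are exchanged. Anchor, class and test tuples are uniformly ordered, so they contribute zero to $h$ for every labelling. Therefore
$$h(x)=\langle Z,b_x\rangle\in[-1,1],\qquad\text{where}\quad b_x(v)=\mathbb E\big[\tau\,(\Phi_v-\Phi'_v)(x_{a_1},\dots,x_{a_k})\big].$$

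**Lemma 8.** *The following hold.*

(a) *For each $Z\in\mathcal Z$, some labelling $x^\circ$ has $\Pi(x^\circ)=0$ and $\langle Z,b_{x^\circ}\rangle=1$.*

(b) *Every labelling satisfies $\|b_x\|_p\le C\lambda$.*

(c) *Every labelling satisfies $\|b_x\|_2^2\le C\lambda^2(\Pi(x)+1/M)$.*

*Proof.* (a) Colour all coordinates correctly. Give every copy of $a\in V$ the position $(u^Z-\frac12-\frac14s^Z)/M$. This position lies in cell $u^Z$, so the penalty vanishes by Lemma 1(a). The value of $\psi_{u^Z}$ there is $s^Z$. By (5.3), every main tuple in the support of $\omega$ has $H_Z=1$.

For (b) and (c), write $b_x$ as the difference of the arrays coming from $\Phi_v$ and from $\Phi_v'$. After exchanging the first two indices of the second array, each has the form
$$b(v)=\mathbb E\Big[\tau\prod_l\phi_{l,v_l}(a_l)\Big].$$
Here $|\phi_{l,j}|\le1$, and $\phi_{l,j}$ is supported on the coordinates of $V_l$ with position in cell $j$. It suffices to prove both bounds for such an array.

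(b) For $s_l\in[-1,1]^M$, the function $\sum_js_l(j)\phi_{l,j}$ is bounded by one. By Lemma 7, the maximum in (2.1) is at most $\lambda$.

(c) Let $\nu_{l,j}$ be the fraction of $V_l$ with position in cell $j$, so that $\|\phi_{l,j}\|^2\le\nu_{l,j}$. Fix $v_3,\dots,v_k$ and write
$$b(i,j,v_3,\dots,v_k)=\|\phi_{1,i}\|\,\|\phi_{2,j}\|\,A_{ij},$$
with $A_{ij}=0$ if either norm vanishes. For each $l$, the functions $\phi_{l,j}$ are orthogonal. Lemma 7 thus bounds the squared operator norm of $A$ by $\lambda^2\prod_{l\ge3}\nu_{l,v_l}$. The squared Euclidean norm of each row and column of $A$ obeys the same bound. Therefore
$$\sum_{i,j}b(i,j,v_3,\dots,v_k)^2\le\sum_{i,j}\frac{\nu_{1,i}^2+\nu_{2,j}^2}2A_{ij}^2\le\frac{\lambda^2}2\Big(\sum_i\nu_{1,i}^2+\sum_j\nu_{2,j}^2\Big)\prod_{l\ge3}\nu_{l,v_l}.$$
Sum over $v_3,\dots,v_k$ using $\sum_j\nu_{l,j}=1$, and apply Lemma 1(c) to $V_1$ and $V_2$. ∎

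Part (c) limits the information obtained per unit of regret. Part (b) will show that a player must learn a constant fraction of the $M^k$ signs in order to profit from them.

**Lemma 9.** *For every $n$ there is a $d$ with $R^*(n,d)\ge c\,n^{\frac{2\alpha+2k-1}{3\alpha+2k-1}}$.*

*Proof.* Use the construction above with $M=\lceil(Ln)^{1/(3\alpha+2k-1)}\rceil$ and $d=q(|V|+1)$. Here $L$ is a large constant, on which the constants $C$ do not depend. The distribution $w$ is the same for all the signals $H_Z$. Suppose an algorithm has regret at most $c_0n\varepsilon/2$ for every sign array $Z$.

By (3.3) and Lemma 8(a), we have $\mathbb E_Z\langle Z,b_X\rangle\ge\frac12$ for $Z\in\mathcal Z$. For any other $Z$, this expectation is at least $-1$. From now on let $Z$ be uniform over all sign arrays. Then
$$\mathbb E\langle Z,b_X\rangle\ge\tfrac78\cdot\tfrac12-\tfrac18=\tfrac5{16}. \tag{5.4}$$
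Also, (3.4), Lemma 8(c) and $1/M\le\varepsilon$ give
$$\mathbb E\|b_X\|_2^2\le C\lambda^2\varepsilon. \tag{5.5}$$

Let $\hat Z$ be the conditional expectation of $Z$ given the whole history. Let $P_v^\pm$ be the law of the history given $Z(v)=\pm1$. Flipping $Z(v)$ changes $f(x)$ by $2c_0\varepsilon|b_x(v)|$. By convexity of relative entropy and (2.2),
$$\mathbb E\hat Z(v)^2=\int\frac{(dP_v^+-dP_v^-)^2}{2(dP_v^++dP_v^-)}\le\mathsf H^2(P_v^+,P_v^-)\le Cn\varepsilon^2\,\mathbb E\,b_X(v)^2.$$
Summing over $v$ and using (5.5), we find
$$\mathbb E\|\hat Z\|_2^2\le Cn\varepsilon^3\lambda^2\le CnM^{1-k-3\alpha}\le CM^k/L.$$

The labelling $X$ is determined by the history and an independent choice of round, so $\mathbb E\langle Z,b_X\rangle=\mathbb E\langle\hat Z,b_X\rangle$. Since $|\hat Z(v)|\le1$ and $p'>2$, we have $\|\hat Z\|_{p'}^{p'}\le\|\hat Z\|_2^2$. Hölder's inequality, Lemma 8(b) and Jensen's inequality now give
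$$\mathbb E\langle Z,b_X\rangle\le C\lambda\big(\mathbb E\|\hat Z\|_2^2\big)^{1/p'}\le C\lambda M^{(k-1)/2}L^{-1/p'}\le CL^{-1/p'}.$$
For large $L$ this contradicts (5.4). So some $Z$ forces regret greater than $c_0nM^{-\alpha}/2$, which has the stated order. ∎

## 6. Concluding Remarks

Randomizing one active coordinate costs nothing, as shown in [1]. Randomizing two or more costs a polynomial factor, even when their distribution is known. For symmetric links this factor grows as $d^{\alpha/(2\alpha+k)}$ until $d$ reaches $n^{\alpha/(3\alpha+k)}$, and then stops growing. For general links, the worst case is the regret of explore-then-commit on a Hölder function of $2k-1$ variables.

**Future work.** The instances for Theorem 1 use only $O(n^{\alpha/(3\alpha+k)})$ coordinates. Those for Theorem 2 use a number of coordinates doubly exponential in a power of $n$. We have not determined $R^*(n,d)$ for general links between these two ranges. In particular, if factors polylogarithmic in $d$ are allowed, our theorems only place the best exponent between $\frac{2\alpha+k}{3\alpha+k}$ and $\frac{2\alpha+2k-1}{3\alpha+2k-1}$. Our upper bounds also ignore running time, since maximizing $f$ contains MAX-CUT even when the link is known.
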